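# A SHORT PROOF OF THE EXACT REGULARIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander and Tseng proved that, under assumptions ensuring that solutions exist, a convex program is exactly regularized if and only if an associated selection problem has a Lagrange multiplier. We derive all four parts of their main theorem, with the same parameter ranges, from two one-line estimates on the Lagrangian of the selection problem. One estimate holds on the solution set of the original problem, and the other holds off it. The proof needs no separate case for a zero multiplier, no combination of optimality inequalities, and no outside result. It assumes only that the functions are real-valued and that the original problem has a solution.

**Key words.** convex program, exact regularization, selection problem, Lagrange multiplier, weak duality, exact penalization

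## 1. Introduction.

When an optimization problem has many solutions, one can express a preference among them by adding a small multiple of a second function to the objective. The added term may, however, pull the minimizers out of the original solution set. A theorem of Friedlander and Tseng [6] says precisely when this does not happen. The purpose of this note is to simplify its proof.

Let $f$ and $\phi$ be real-valued functions on a set $\mathcal C$. The original problem is

$$(\mathrm P)\qquad \underset{x}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad x\in\mathcal C,$$

and its regularization with parameter $\delta>0$ is

$$(\mathrm P_\delta)\qquad \underset{x}{\text{minimize}}\quad f(x)+\delta\phi(x)\quad\text{subject to}\quad x\in\mathcal C.$$

With $p^*$ the optimal value of (P), the preferred solutions are those of the *selection problem*

$$(\mathrm P^\phi)\qquad \underset{x}{\text{minimize}}\quad \phi(x)\quad\text{subject to}\quad x\in\mathcal C,\quad f(x)\le p^*.$$

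As in [6], we write $\mathcal S$, $\mathcal S_\delta$, and $\mathcal S^\phi$ for the three solution sets. The regularization is *exact* if $\mathcal S_\delta\subseteq\mathcal S$ for all sufficiently small $\delta>0$.

Mangasarian and Meyer [9] showed that, for linear programs, a multiplier for $(\mathrm P^\phi)$ yields a common solution of (P) and $(\mathrm P_\delta)$ when $\delta$ is small. Ferris and Mangasarian [4] studied the question for convex programs. Friedlander and Tseng [6, Theorem 2.1] then proved that a multiplier is both necessary and sufficient. Later papers such as [5, 7, 11] refer to [6] for this result, and the proof given there is the simplest complete one that we know.

Several related results are available. Deng [2] extends the characterization to nonconvex programs by means of saddle points, so we claim no priority for dropping convexity. (We have not been able to examine the proofs in [2].) González-Sanz and Nutz [8] compute the threshold for quadratically regularized linear programs over polytopes. The recent preprint [12, Appendix E] obtains exactness from a value function, under the additional hypothesis of a weak sharp minimum.

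### 1.1. Approach.

The proof in [6] gives a separate argument for each of the four parts. It treats zero and positive multipliers separately, and three times it forms a weighted sum of two optimality inequalities. These steps disappear if every feasible point is compared with one number that does not depend on $\delta$, namely the optimal value of $(\mathrm P^\phi)$. Two comparisons are enough.

*Points in $\mathcal S$.* Here the Lagrangian of $(\mathrm P^\phi)$ does not depend on the multiplier, and the equality case of weak duality determines $\mathcal S\cap\mathcal S_\delta$. This is the classical reasoning behind saddle-point conditions [10, §28].

*Points outside $\mathcal S$.* Here the Lagrangian increases strictly with the multiplier. Monotonicity in the parameter is a standard device for exact penalty functions; see Dolgopolik [3, §2.1].

Neither device is new, and the link between $(\mathrm P_\delta)$ and the Lagrangian already appears in [6]. Our contribution is to reduce the whole theorem to a single use of each device.

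### 1.2. Assumptions.

We make one standing assumption.

ASSUMPTION 1.1 (Solvability). *The functions $f$ and $\phi$ are real-valued on $\mathcal C$, and $\mathcal S\neq\emptyset$.*

Thus $p^*$ is finite, $f=p^*$ on $\mathcal S$, and $f>p^*$ on $\mathcal C\setminus\mathcal S$. In particular, $\mathcal S$ is the feasible set of $(\mathrm P^\phi)$. The optimal value, Lagrangian, and dual function of that problem are

$$\phi^*:=\inf_{x\in\mathcal S}\phi(x),\qquad L(x,\mu):=\phi(x)+\mu\big(f(x)-p^*\big),\qquad q(\mu):=\inf_{x\in\mathcal C}L(x,\mu).$$

As usual [10, §28], a number $\mu\ge0$ is a *Lagrange multiplier* for $(\mathrm P^\phi)$, or simply a *multiplier*, if $q(\mu)$ is finite and equals $\phi^*$.

In [6], where $\mathcal S^\phi\ne\emptyset$, this condition is used in its saddle-point form: the points $x^*\in\mathcal S^\phi$ minimize $L(\cdot,\mu)$ over $\mathcal C$. The two forms agree because $L(x^*,\mu)=\phi^*$ at every such point.

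The parameter $\delta$ is always finite and positive, and we set $1/0=\infty$.

## 2. Main results.

The following is Theorem 2.1 of [6], stated under Assumption 1.1 alone.

THEOREM 2.1.

(a) *The inclusion $\mathcal S\cap\mathcal S_\delta\subseteq\mathcal S^\phi$ holds for every $\delta>0$.*

(b) *If $\mu^*$ is a multiplier, then $\mathcal S\cap\mathcal S_\delta=\mathcal S^\phi$ whenever $0<\delta\le1/\mu^*$.*

(c) *If $\bar\delta>0$ and $\mathcal S\cap\mathcal S_{\bar\delta}\ne\emptyset$, then $1/\bar\delta$ is a multiplier, and $\mathcal S\cap\mathcal S_\delta=\mathcal S^\phi$ whenever $0<\delta\le\bar\delta$.*

(d) *Under the hypothesis of* (c), *$\mathcal S_\delta\subseteq\mathcal S$ whenever $0<\delta<\bar\delta$.*

*Proof.* Let $\delta>0$ and $\mu=1/\delta$. Because $f+\delta\phi=\delta L(\cdot,\mu)+p^*$, the set $\mathcal S_\delta$ consists of the minimizers of $L(\cdot,\mu)$ over $\mathcal C$. On $\mathcal S$ this function equals $\phi$, so its infimum over $\mathcal S$ is $\phi^*$, and

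$$q(\mu)\le\phi^*\le\phi(x)=L(x,\mu)\quad\text{for all}\quad x\in\mathcal S.\tag{2.1}$$

The two ends are equal exactly when $x\in\mathcal S_\delta$. Both inequalities are tight exactly when $\mu$ is a multiplier and $x\in\mathcal S^\phi$. Hence:

> (A) *$\mathcal S\cap\mathcal S_\delta$ equals $\mathcal S^\phi$ if $1/\delta$ is a multiplier, and is empty otherwise.*

Next, suppose that $\mu$ exceeds a multiplier $\mu^*$. Because $f>p^*$ outside $\mathcal S$,

$$L(x,\mu)>L(x,\mu^*)\ge q(\mu^*)=\phi^*\quad\text{for all}\quad x\in\mathcal C\setminus\mathcal S.\tag{2.2}$$

So the points outside $\mathcal S$ neither lower the infimum of $L(\cdot,\mu)$ below $\phi^*$ nor attain it. Hence:

> (B) *If $1/\delta$ exceeds some multiplier, then $1/\delta$ is a multiplier and $\mathcal S_\delta\subseteq\mathcal S$.*

Part (a). This is contained in (A).

Part (b). The number $1/\delta$ equals $\mu^*$ or exceeds it, so by (B) it is a multiplier. Apply (A).

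Part (c). By (A), $1/\bar\delta$ is a multiplier. Apply part (b).

Part (d). Apply (B) to the multiplier $1/\bar\delta$. □

Parts (a) and (b) of the next result recover [6, Corollary 2.2], and part (c) is the characterization of exactness. The two nonemptiness conditions in it hold automatically in the setting of [6]; see §2.1.

COROLLARY 2.2.

(a) *If $\mu^*$ is a multiplier, then $\mathcal S_\delta=\mathcal S^\phi$ whenever $0<\delta<1/\mu^*$.*

(b) *If $\bar\delta>0$ and $\mathcal S_{\bar\delta}=\mathcal S^\phi\neq\emptyset$, then $1/\bar\delta$ is a multiplier, and $\mathcal S_\delta=\mathcal S^\phi$ whenever $0<\delta\le\bar\delta$.*

(c) *Suppose that $\mathcal S_\delta\ne\emptyset$ for all sufficiently small $\delta>0$. Then the regularization is exact if and only if a multiplier exists.*

*Proof.*

Part (a). By (B) and then (A), $\mathcal S_\delta=\mathcal S\cap\mathcal S_\delta=\mathcal S^\phi$.

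Part (b). Here $\mathcal S\cap\mathcal S_{\bar\delta}=\mathcal S^\phi\ne\emptyset$, so $1/\bar\delta$ is a multiplier by (A). Part (a) covers $\delta<\bar\delta$, and the hypothesis covers $\delta=\bar\delta$.

Part (c). A multiplier gives exactness by (B). Conversely, exactness gives a $\delta$ with $\emptyset\ne\mathcal S_\delta\subseteq\mathcal S$, and then $1/\delta$ is a multiplier by (A). □

### 2.1. Convex programs.

In addition to Assumption 1.1, Friedlander and Tseng assume that

- $\mathcal C\subseteq\mathbb R^n$ is closed and convex, and $f,\phi:\mathbb R^n\to\mathbb R$ are convex;
- $\{x\in\mathcal S\mid\phi(x)\le\beta\}$ is bounded for every $\beta\in\mathbb R$, and $m:=\inf_{x\in\mathcal C}\phi(x)$ is finite.

These hypotheses imply that $\mathcal S^\phi$ and every $\mathcal S_\delta$ are nonempty. Theorem 2.1 does not depend on this fact. We verify it for completeness, essentially as in [6, §1.2].

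We use two standard results. A real-valued convex function on $\mathbb R^n$ is continuous [10, Corollary 10.1.1]. If a closed proper convex function on $\mathbb R^n$ has one nonempty bounded level set, then all its level sets are bounded [10, Corollary 8.7.1].

Fix $\bar x\in\mathcal S$, and let $h(x)=\max\{f(x)-p^*,\ \phi(x)-\phi(\bar x)\}$ on $\mathcal C$ and $h=\infty$ elsewhere. Then $h$ is closed, proper, and convex. Its level set

$$\{x\mid h(x)\le0\}=\{x\in\mathcal S\mid\phi(x)\le\phi(\bar x)\}$$

is nonempty and compact. It follows that $\mathcal S^\phi\ne\emptyset$ and that all level sets of $h$ are bounded.

Now consider the nonempty closed set of all $x\in\mathcal C$ with $f(x)+\delta\phi(x)\le p^*+\delta\phi(\bar x)$. Its points satisfy

$$0\le f(x)-p^*\le\delta\big(\phi(\bar x)-\phi(x)\big)\le\delta\big(\phi(\bar x)-m\big),$$

and so $h(x)\le\delta(\phi(\bar x)-m)$. The set is therefore compact, and $\mathcal S_\delta\ne\emptyset$ by continuity.

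### 2.2. The threshold.

Suppose that $\phi^*$ is finite. By (2.1), which holds for every $\mu\ge0$, such a $\mu$ is a multiplier if and only if $L(x,\mu)\ge\phi^*$ for all $x\in\mathcal C\setminus\mathcal S$. Solving for $\mu$ shows that the multipliers are the real numbers $\mu\ge\bar\mu$, where

$$\bar\mu:=\max\left\{0,\ \sup_{x\in\mathcal C\setminus\mathcal S}\frac{\phi^*-\phi(x)}{f(x)-p^*}\right\}\in[0,\infty]\tag{2.3}$$

and $\sup\emptyset=-\infty$. Statements (A) and (B) then account for every $\delta>0$:

$$\begin{aligned}\mathcal S_\delta&=\mathcal S^\phi&&\text{if }1/\delta>\bar\mu,\\ \mathcal S\cap\mathcal S_\delta&=\mathcal S^\phi&&\text{if }1/\delta=\bar\mu,\\ \mathcal S\cap\mathcal S_\delta&=\emptyset&&\text{if }1/\delta<\bar\mu.\end{aligned}$$

Quotient formulas like (2.3) are known for least exact penalty parameters [3, Theorem 2.3] and for quadratically regularized linear programs [8, Theorem 2.5].

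All three cases occur in the example

$$\mathcal C=[0,1],\qquad f(x)=x,\qquad\phi(x)=-x.$$

Here $\mathcal S=\mathcal S^\phi=\{0\}$ and $\bar\mu=1$. The set $\mathcal S_\delta$ is $\{0\}$ for $\delta<1$, $[0,1]$ for $\delta=1$, and $\{1\}$ for $\delta>1$. Thus Theorem 2.1(d) cannot include the endpoint $\bar\delta$, as is also observed in [6]. If instead $f(x)=x^2$, then $\bar\mu=\infty$, and $\mathcal S_\delta=\{\min\{\delta/2,1\}\}$ never meets $\mathcal S$.

## 3. Discussion.

The proof is short because the constraint function of $(\mathrm P^\phi)$ is nonnegative on $\mathcal C$. Consequently,

$$L(x,\mu)=\phi(x)+\mu\max\{0,\ f(x)-p^*\}\quad\text{for all}\quad x\in\mathcal C.$$

One function is thus the Lagrangian of the selection problem, its $\ell_1$ penalty function with $x\in\mathcal C$ kept explicit, and a shifted and rescaled objective of $(\mathrm P_\delta)$. Estimate (2.1) treats it as a Lagrangian, and estimate (2.2) treats it as a penalty function.

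For general constraints the Lagrangian and the penalty function differ, and convexity is used to pass from an exact penalty to a multiplier; see [1] and [6, §4]. For the selection problem no such passage is needed. Convexity remains useful for showing that solutions exist, as in §2.1, and that a multiplier exists in particular cases, such as linear programs with a real-valued convex regularizer [6, §2.1].
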